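\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ds}{\mathrm{DS}}
\newcommand{\gw}{\mathrm{GW}}
\newcommand{\cut}{\mathrm{CUT}}
\newcommand{\orb}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\title{A Note on Hard Templates for the Gromov-Wasserstein Problem:\\ Every Point Cloud in Dimension $n^{1-\epsilon}$ is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gromov-Wasserstein problem compares two metric measure spaces through their internal distances. Soh \cite{Soh} recently proved it NP-hard by a reduction in which one of the two $n$-point spaces is a template, built from a cycle, that depends only on $n$. We ask which other spaces can replace the cycle. We show that \emph{every} efficiently constructible sequence of $n$-point clouds in dimension at most $n^{1-\epsilon}$, with squared distances, is an NP-hard template under randomized reductions, for every loss exponent $1<p<\infty$. The exponent of $n$ is sharp: the regular simplex is an easy template, and for $p=2$ so is the cross-polytope in dimension $n/2$. The result extends to all metric spaces with at most $n^{1-\epsilon}$ mutually perpendicular chords, such as spaces in general position and almost all graphs. The proof finds a large cut polytope as the image of a face of the convex hull of the relabelings of the template. It therefore also rules out, unconditionally, small exact semidefinite relaxations designed for any one such template.
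\end{abstract}

\section{Introduction}

Optimal transport compares two probability distributions by the cost of moving one onto the other. This requires a cost between the points of the two underlying spaces. The Gromov-Wasserstein (GW) problem of M\'emoli \cite{Memoli} uses only the distances within each space. Given metric measure spaces $(\mathcal X,d_{\mathcal X},\mu_{\mathcal X})$ and $(\mathcal Y,d_{\mathcal Y},\mu_{\mathcal Y})$, it asks for a coupling $\pi$ of the two measures that minimizes
\[
\iint \big| d_{\mathcal X}(x,x')^q-d_{\mathcal Y}(y,y')^q\big|^p\,d\pi(x,y)\,d\pi(x',y').
\]
Throughout, $p>1$ and $q\ge 1$ are fixed rational numbers, and both spaces have $n$ points and carry the uniform measure. Let $P$ and $Q$ be their matrices of $q$-th powers of distances, and let $\ds(n)$ be the set of doubly stochastic matrices. The problem becomes
\begin{equation}\label{eq:gw}
\gw_p(P,Q):=\min_{X\in\ds(n)}\ \frac1{n^2}\sum_{ijkl}|P_{ij}-Q_{kl}|^p\,X_{ik}X_{jl}.
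\end{equation}
The GW distance is half the $p$-th root of this value. To \emph{compute} \eqref{eq:gw} means to return it to any requested number of bits. We write $I$ for the identity matrix and $J$ for the all-ones matrix. Logarithms are to base two.

\subsection{Computing the distance to a prescribed space}

Breitung, Gervens and P\"orzgen \cite{BGP} proved that \eqref{eq:gw} is NP-hard for every $p$, and Soh \cite{Soh} independently did so for $p=2$. In Soh's reduction the first matrix is always $2(J-I)-A_{\mathcal C}$, where $A_{\mathcal C}$ is the adjacency matrix of the $n$-cycle. The whole instance is encoded in $Q$. This suggests the following question.
\begin{quote}
Suppose that one space of each size is prescribed, and only the second space is the input. For which prescribed spaces is the GW problem hard?
\end{quote}
Comparison with a prescribed reference space occurs, for instance, in linearized GW \cite{BBS}. One might hope that a low-dimensional reference makes the computation easier, since the statistical rate for estimating GW is governed by the smaller of the two dimensions \cite{ZGMS}. We show that an easy reference must have nearly linear dimension.

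{\bf Templates.} A \emph{template} of order $n\ge2$ is a symmetric $n\times n$ integer matrix $P$ with zero diagonal and positive entries elsewhere. Rational data can be scaled to this form. We denote its largest entry by $M$. A \emph{template sequence} is a family $(P_n)$, with $P_n$ of order $n$, such that for every large $N$ a member of order between $N$ and $2N$ can be computed in time polynomial in $N$. A \emph{Euclidean input} is an integer matrix $Q_{kl}=\|y_k-y_l\|^q$, where $y_1,\dots,y_n$ are distinct points in a Euclidean space of any dimension.

{\bf Perpendicular chords.} A \emph{chord} is a vector $e_i-e_j\in\R^n$ with $i\ne j$. Two chords $u=e_i-e_j$ and $v=e_k-e_l$ are \emph{perpendicular} if $i,j,k,l$ are distinct and $u^TPv=0$, that is,
\begin{equation}\label{eq:perp}
P_{ik}+P_{jl}=P_{il}+P_{jk}.
\end{equation}
Let $\nu(P)$ be the largest number of pairwise perpendicular chords, so that $1\le\nu(P)\le n/2$. This number is small in each of the following cases.
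\begin{itemize}
\item If $P_{ij}=\|x_i-x_j\|^2$ for distinct points of $\R^d$, then $u^TPv=-2\langle x_i-x_j,x_k-x_l\rangle$. Hence $\nu(P)\le d$. This covers points on a line, planar grids and the cube $\{0,1\}^d$.
\item If no four distinct points satisfy \eqref{eq:perp}, then $\nu(P)=1$. This covers spaces in general position, whatever their dimension.
\item If $P=2(J-I)-A$, where $A$ is the adjacency matrix of a uniformly random graph, then $\nu(P)=O(\log n)$ with high probability. Indeed, $r$ disjoint chords are pairwise perpendicular with probability $(3/8)^{\binom r2}$, and there are at most $n^{2r}$ choices of them.
\end{itemize}

{\bf Results.} We prove that every template sequence with $\nu(P_n)\le n^{1-\epsilon}$ is NP-hard under randomized Turing reductions, even on Euclidean inputs. Under the randomized Exponential Time Hypothesis (ETH), the condition $\nu(P_n)=o(n/\log^4n)$ already excludes a polynomial-time algorithm. For point clouds in dimension $n^{1-\epsilon}$ with polynomially bounded integer squared distances, the hardness persists at inverse-polynomial accuracy. These statements form Theorem \ref{thm:hard}. They require no genericity or symmetry, and no closure of the sequence under taking subsets. Proposition \ref{prop:easy} gives easy templates of linear dimension, so the bound under ETH is optimal up to the logarithmic factor.

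\subsection{Orbit polytopes and related problems}\label{sec:related}

{\bf The Quadratic Assignment Problem.} For a permutation $\sigma$ of $[n]$ let $P^\sigma_{kl}=P_{\sigma(k)\sigma(l)}$. We say that $\sigma$ puts the \emph{point} $\sigma(k)$ in \emph{position} $k$. Define
\[
\Theta_P(W):=\max_\sigma\ \langle W,P^\sigma\rangle,\qquad \orb(P):=\mathrm{conv}\{P^\sigma:\sigma\in S_n\}.
\]
Evaluating $\Theta_P$ is the Quadratic Assignment Problem (QAP) with one matrix prescribed, or equivalently linear optimization over the \emph{orbit polytope} $\orb(P)$. Polytopes of this kind were studied by Onn \cite{Onn}. The functions $\Theta_P$ are the elementary convex graph invariants of \cite{CPW}.

{\bf The Maximum Cut Problem.} Finding a maximum cut in a simple unweighted graph with $m$ edges is NP-hard \cite{GJS}. By the sparsification lemma \cite{IPZ} and the standard linear-size reduction from 3-SAT, randomized ETH implies that for some $\delta_0>0$ no bounded-error algorithm solves it in time $O(2^{\delta_0m})$. For a graph $\G=(\mathcal V,\mathcal E)$ we write the \emph{cut polytope} as
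\[
\cut(\G):=\mathrm{conv}\big\{(s_us_v)_{uv\in\mathcal E}:s\in\{\pm1\}^{\mathcal V}\big\}.
\]

{\bf Linear and semidefinite lifts.} A linear (respectively semidefinite) \emph{lift} of size $N$ represents a convex set as an affine image of an affine slice of $\R^N_{\ge0}$ (respectively of the cone of $N\times N$ positive semidefinite matrices). A lift of a polytope yields lifts of the same size of its faces and of its affine images. Every linear lift of $\cut(K_h)$ has size $2^{\Omega(h)}$ \cite{FMPTW}, and every semidefinite lift has size $2^{\Omega(h^{2/13})}$ \cite{LRS}.

\section{From Doubly Stochastic Matrices to Permutations}

We first reduce $\Theta_P$ to \eqref{eq:gw} without altering the template. For permutations $\sigma,\tau$ put
\[
E(\sigma,\tau):=\sum_{kl}\big|P_{\sigma(k)\tau(l)}-Q_{kl}\big|^p .
\]
By the Birkhoff-von Neumann theorem, every $X\in\ds(n)$ satisfies $X_{ik}=\Pr[\sigma(k)=i]$ for some random permutation $\sigma$. The sum in \eqref{eq:gw} is then the expectation of $E(\sigma,\tau)$, where $\tau$ is an independent copy of $\sigma$. Hence a permutation is optimal in \eqref{eq:gw} whenever $E$ attains its minimum at a pair with $\sigma=\tau$.

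We also use Schoenberg's criterion. With $H=I-J/n$, a symmetric matrix $D$ with zero diagonal consists of squared Euclidean distances if and only if $HDH\preceq0$.

\begin{theorem}\label{thm:qap}
There is an integer $C_p$, depending only on $p$, with the following property. Let $P$ be a template and $W$ a symmetric integer matrix with zero diagonal. Let the integer $B$ bound the absolute values of the entries of both. Put $L=C_pn^2B^3$ and $Q=L(J-I)+W$. Then $Q$ is a Euclidean input, a permutation is optimal in \eqref{eq:gw}, and
\[
\left|\Theta_P(W)-\frac{E_0-n^2\,\gw_p(P,Q)}{p(p-1)L^{p-2}}\right|\le\frac18,
\qquad E_0:=\sum_{k\ne l}\big[(L+W_{kl})^p+(L-P_{kl})^p-L^p\big].
\]
\end{theorem}

\begin{proof}
The matrix $D_{kl}=Q_{kl}^{2/q}$ equals $L^{2/q}(J-I+T)$, where $T$ has zero diagonal and $|T_{kl}|\le3B/L\le1/n$. Thus $-HDH=L^{2/q}H(I-T)H\succeq0$, and $Q$ is a Euclidean input.

Let $\phi(x)=x^p$. For $|w|\le B$ and $0\le x\le B$ define
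\[
\psi(w,x):=\phi(L+w-x)-\phi(L+w)-\phi(L-x)+\phi(L)=-\int_0^w\!\!\int_0^x\phi''(L+u-v)\,dv\,du .
\]
The integrand is $\phi''(L)(1+O_p(B/L))$. For large $C_p$ this gives
\begin{equation}\label{eq:psi}
|\psi(w,x)+\phi''(L)\,wx|\le\phi''(L)/(8n^2).
\end{equation}
Fix $\sigma,\tau$ and write $x_{kl}=P_{\sigma(k)\tau(l)}$. These $n^2$ numbers are a rearrangement of the entries of $P$, so
\[
E(\sigma,\tau)=E_0+\sum_k\big[\phi(x_{kk})+\phi(L)-\phi(L-x_{kk})\big]+\sum_{k\ne l}\psi(W_{kl},x_{kl}).
\]
The first sum vanishes if $\sigma=\tau$. Otherwise some $x_{kk}\ge1$, and the first sum is at least $L^p-(L-1)^p\ge L^{p-1}$. The second sum always has absolute value at most $2n^2B^2\phi''(L)$, which is less than $L^{p-1}/2$ once $C_p>4p(p-1)$. Therefore $E(\sigma,\tau)>E(\sigma,\sigma)$ for $\sigma\ne\tau$, and $n^2\gw_p(P,Q)=\min_\sigma E(\sigma,\sigma)$. By \eqref{eq:psi}, the number $(E_0-E(\sigma,\sigma))/\phi''(L)$ is within $1/8$ of $\langle W,P^\sigma\rangle$.
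\end{proof}

Since $\Theta_P(W)$ is an integer and $\gw_p(P,Q)\le(2L)^p$, we can recover $\Theta_P(W)$ from any estimate of $\gw_p(P,Q)$ with relative error $c_p/(nL)^2$, for a small constant $c_p>0$.

Next we record two easy templates.

\begin{proposition}\label{prop:easy}
\textup{(a)} For the regular simplex $P=J-I$ one has $n^2\gw_p(P,Q)=\sum_{k\ne l}|1-Q_{kl}|^p$ for every input $Q$.

\textup{(b)} Let $p=q=2$, and let $P$ be the template of the cross-polytope $\{\pm e_i\}\subset\R^{n/2}$. Then $\gw_2(P,Q)$ can be computed in polynomial time for Euclidean inputs $Q$.
\end{proposition}

\begin{proof}
(a) With $\rho=\tau^{-1}\sigma$, the value $E(\sigma,\tau)$ exceeds the stated sum by
\[
\sum_{k:\,\rho(k)\ne k}\big(1+Q_{k\rho(k)}^p-|1-Q_{k\rho(k)}|^p\big)\ \ge\ 0 .
\]
(b) If $\Delta$ is a difference of two doubly stochastic matrices, then $\Delta=H\Delta H$, and so $\mathrm{tr}(P\Delta Q\Delta^T)\ge0$ by Schoenberg's criterion. Hence the objective is concave on $\ds(n)$ and a permutation is optimal, as in \cite{ML,RKK,Soh}. Here $P=2(J-I)+2A$, where $A$ is the adjacency matrix of a perfect matching. Consequently
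\[
n^2\gw_2(P,Q)=\|P\|_F^2+\|Q\|_F^2-4\langle J,Q\rangle-8\,\omega(Q),
\]
where $\omega(Q)$ is the maximum $Q$-weight of a perfect matching. Edmonds' algorithm \cite{Edmonds} computes $\omega(Q)$.
\end{proof}

\section{The Gromov-Wasserstein Problem with a Prescribed Template}

We now reduce Maximum Cut to $\Theta_P$. Two cases are treated together. In the \emph{general case} we put $r=\nu(P)$. In the \emph{Euclidean case} $P_{ij}=\|x_i-x_j\|^2$ with $x_i\in\R^d$, and we put $r=d$. In both cases $\nu(P)\le r$. The algorithm does not need to know $r$. Let $\G$ be a simple graph without isolated vertices whose number of edges $m$ satisfies
\begin{equation}\label{eq:size}
1\le m\le\frac{n}{4000\,r\log^3n}.
\end{equation}

{\bf Forms and faces.} A \emph{form} is a function $f(\sigma)=\langle W,P^\sigma\rangle$ given by an integer matrix $W$. The diagonal of $W$ is irrelevant, and replacing $W$ by $W+W^T$ doubles $f$. Thus Theorem \ref{thm:qap} applies to all forms. A list of forms $f_1,\dots,f_\lambda$ defines a \emph{face}, namely the set $F$ of permutations that maximize $(f_1,\dots,f_\lambda)$ lexicographically. The matrices $P^\sigma$ with $\sigma\in F$ span a face of $\orb(P)$ in the usual sense.

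If $K$ is an integer larger than twice every $|f_j(\sigma)|$, then $F$ is the set of maximizers of the single form $\sum_jK^{\lambda-j}f_j$. Two calls to an oracle for $\Theta_P$ therefore give the maximum of a further form over $F$. Lists of polynomial length give queries of polynomial bit length. Lists of bounded length, with coefficients polynomial in $n$ and $M$, give queries whose entries are polynomial in $n$ and $M$.

{\bf Slots and flips.} For $1\le a\le\lfloor n/2\rfloor$, \emph{slot} $a$ is the pair of positions $\{2a-1,2a\}$. To \emph{flip} a slot is to exchange its two points. For distinct slots $a,b$ define the form
\[
g_{ab}(\sigma):=v_a^TPv_b,\qquad\text{where } v_a=e_{\sigma(2a)}-e_{\sigma(2a-1)} .
\]
It takes integer values in $[-2M,2M]$. Flipping a set of slots replaces $g_{ab}$ by $s_as_bg_{ab}$, where $s_a=-1$ exactly on the flipped slots. Optimizing over flips is thus a cut problem.

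The difficulty is that we have no control over which points occupy which slots, and a template with many ties may offer pairings other than the intended one. Step 1 bounds the number of pairings that remain. Step 2 makes any two of them give nearly the same cut problem. Steps 3 and 4 encode so many copies of $\G$ that no pairing can spoil them all.

\medskip
{\bf [Step 1 -- A face with few pairings]:}

\begin{lemma}\label{lem:few}
With an oracle for $\Theta_P$ one can construct, in polynomial time, a face $F_1$ and a set $A$ of at least $\lfloor n/2\rfloor-2r$ slots such that $F_1$ is closed under flips of slots in $A$ and has at most $n^{5r}$ orbits under these flips. In the Euclidean case $F_1$ is defined by one form, with coefficients of absolute value at most $n^4$.
\end{lemma}

\begin{proof}[Proof in the Euclidean case]
Let $A$ contain all slots. Put $w_k=n\lceil k/2\rceil-\sum_l\lceil l/2\rceil$. These weights sum to zero, are constant on each slot, and increase strictly with $\lceil k/2\rceil$. Let $F_1$ be the set of maximizers of the flip-invariant form
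\[
-\sum_{kl}w_kw_lP^\sigma_{kl}=2\|\theta\|^2,\qquad\text{where }\theta=\sum_kw_kx_{\sigma(k)} .
\]
Let $\sigma\in F_1$ and $w_k<w_l$. Exchanging the points in positions $k$ and $l$ adds the nonzero vector $(w_l-w_k)(x_{\sigma(k)}-x_{\sigma(l)})$ to $\theta$, and does not increase its norm. Hence $\langle\theta,x_{\sigma(k)}\rangle<\langle\theta,x_{\sigma(l)}\rangle$.

These strict inequalities survive a small perturbation of $\theta$ into an open cell of the arrangement of the hyperplanes $(x_i-x_j)^\perp$. That cell determines the order of the points along $\theta$, and hence $\sigma$ up to flips. The number of cells is at most $(\binom n2+1)^d\le n^{2d}$.
\end{proof}

\begin{proof}[Proof in the general case]
We maintain a face $F$, a set $A$ of \emph{free} slots, and a list of disjoint pairs of positions $(k_1,l_1),\dots,(k_j,l_j)$ outside the free slots. Each $\sigma$ then has \emph{anchor chords} $c_i=e_{\sigma(l_i)}-e_{\sigma(k_i)}$. The \emph{key} of a position $k$ is
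\[
\kappa_\sigma(k):=\big(c_1^TPe_{\sigma(k)},\dots,c_j^TPe_{\sigma(k)}\big).
\]
Its coordinates are forms, and keys are compared lexicographically. We maintain three properties for all $\sigma\in F$.
\begin{enumerate}
\item[(i)] The anchor chords are pairwise perpendicular.
\item[(ii)] We remain in $F$ if we flip a free slot, or if we exchange the points in two free positions with equal keys.
\item[(iii)] If $k<l$ lie in different free slots, then $\kappa_\sigma(k)\le\kappa_\sigma(l)$.
\end{enumerate}
Initially $F=S_n$, all slots are free and $j=0$, so that all keys are equal.

In each round we use the oracle to minimize $\kappa_\sigma(l)-\kappa_\sigma(k)$ lexicographically over $F$, for all $k<l$ in different free slots. By (iii) every minimum is nonnegative. If all are positive we stop. Otherwise we choose $k,l$ with minimum zero, and pass to the face
\[
F'=\{\sigma\in F:\kappa_\sigma(k)=\kappa_\sigma(l)\}
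\]
by appending $j$ forms. We remove the slots of $k$ and $l$ from $A$ and add $(k,l)$ as a new anchor. Equality of the keys says that $c_{j+1}$ is perpendicular to the earlier anchor chords, so (i) holds. The appended forms involve no position that is still free. Hence $F'$ satisfies (ii) and (iii) for the old keys.

Now let the new $F$ be the set of maximizers over $F'$ of
\[
f(\sigma)=\sum_{a\in A}a\cdot c_{j+1}^TP\big(e_{\sigma(2a-1)}+e_{\sigma(2a)}\big).
\]
This form is unchanged by flips of free slots and by exchanges of free positions with equal new keys, so (ii) holds. A violation of (iii) would consist of two positions with equal old keys, where the position in the earlier slot has the larger new coordinate. Exchanging their points would stay in $F'$ and increase $f$, which is impossible. So (iii) holds as well.

By (i) at most $r$ anchors are added. Thus at most $2r$ slots are removed and $O(r^2)$ forms are used. When we stop, the inequalities in (iii) are strict. The points in the at most $4r+1$ positions outside the free slots determine the anchor chords, and hence the keys of all other points. The first free slot must hold the two remaining points with the smallest keys, the second the next two, and so on. Therefore $F_1:=F$ has at most $n^{4r+1}\le n^{5r}$ orbits.
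\end{proof}

{\bf [Step 2 -- Making the remaining pairings nearly agree]:}
For $S\subseteq A$, say that $\sigma$ and $\tau$ \emph{agree on} $S$ if there are signs $s\in\{\pm1\}^S$ with
\[
g_{ab}(\tau)=s_as_b\,g_{ab}(\sigma)\qquad\text{for all distinct }a,b\in S .
\]
This depends only on the orbits of $\sigma$ and $\tau$ under flips. Let $U\subseteq A$ contain each slot independently with probability $1/2$. Put $V=A\setminus U$ and $t=64\,r\log n$.

\begin{lemma}\label{lem:agree}
With probability at least $1-1/n$ the following holds. Whenever $\sigma,\tau\in F_1$ agree on $U$, they agree on $A\setminus D$ for some set $D$ of at most $t$ slots.
\end{lemma}

\begin{proof}
Fix a representative of each orbit of $F_1$. We first describe a list of graphs that does not depend on $U$. Choose two representatives $\sigma,\tau$, a set $T\subseteq A$ with $|T|\le r$, and signs $(s_b)_{b\in T}$. There are at most $n^{10r}(n+1)^r\le n^{12r}$ choices. Extend the signs to each $a\in A\setminus T$ as follows. If some $b\in T$ has $g_{ab}(\sigma)\ne0$, take the least such $b$, and put $s_a=s_b$ if $g_{ab}(\tau)=g_{ab}(\sigma)$ and $s_a=-s_b$ otherwise. If there is no such $b$, put $s_a=1$. Add to the list the graph on $A$ whose edges are the pairs $ab$ with $g_{ab}(\tau)\ne s_as_bg_{ab}(\sigma)$.

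A graph with no vertex cover of size at most $t$ has a matching with more than $t/2$ edges. The set $U$ is stable in such a graph with probability at most $(3/4)^{t/2}\le n^{-13r}$. So, with probability at least $1-1/n$, every listed graph in which $U$ is stable has a vertex cover of size at most $t$.

Assume this event, and let the representatives $\sigma,\tau$ agree on $U$ with signs $s'$. Choose $T\subseteq U$ maximal subject to $g_{ab}(\sigma)=0$ for all distinct $a,b\in T$. The corresponding chords are pairwise perpendicular, so $|T|\le r$. Give $T$ the signs $s'$. By maximality, every $a\in U\setminus T$ has some $b\in T$ with $g_{ab}(\sigma)\ne0$, and so the extension rule gives $s_a=s'_a$. Hence $U$ is stable in the resulting graph. Any vertex cover of it with at most $t$ slots serves as $D$.
\end{proof}

To impose agreement on $U$ by a single form with small coefficients, we use the isolation lemma \cite{MVV,KS}.

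\begin{lemma}\label{lem:iso}
Let $F$ be a face and $T\subseteq A$. Choose $\xi_{ab}$ independently and uniformly from $\{1,\dots,100Mn^2\}$ for $a<b$ in $T$. With probability at least $0.99$, all maximizers of $\sum\xi_{ab}g_{ab}$ over $F$ have the same values $g_{ab}$ for all $a<b$ in $T$.
\end{lemma}

\begin{proof}
Fix all weights except $\xi_{ab}$. The maximum is a convex piecewise linear function of $\xi_{ab}$ with integer slopes in $[-2M,2M]$, so it has at most $4M$ breakpoints. Two maximizers can differ in $g_{ab}$ only at a breakpoint. Now sum over the at most $n^2/8$ pairs.
\end{proof}

Apply Lemma \ref{lem:iso} to $F_1$ and $T=U$, and let $F_2$ be the face of maximizers. By \eqref{eq:size} we have $|A|\ge n/3$, so Chebyshev's inequality gives $|V|\ge n/8$ with probability at least $1-72/n$. From now on we assume that these three random events occur. Then
\begin{equation}\label{eq:F2}
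\begin{gathered}
F_2\text{ is closed under flips of slots in }V,\text{ and}\\
\text{any two members of }F_2\text{ agree on all but at most }t\text{ slots of }A.
\end{gathered}
\end{equation}
Lemma \ref{lem:iso} also lets us \emph{read} a member of a face, with probability at least $0.99$. We temporarily append the random form for $T=A$, and then ask for the maximum of each $g_{ab}$ separately. In this way we read the numbers $g_{ab}(\sigma_0)$ for some $\sigma_0\in F_2$.

\medskip
{\bf [Step 3 -- Finding many copies of $\G$]:}
Let $\Gamma$ be the graph on $V$ whose edges are the pairs with $g_{ab}(\sigma_0)\ne0$. A stable set of $\Gamma$ gives pairwise perpendicular chords, so it has at most $r$ vertices. A \emph{copy} is a subgraph of $\Gamma$ that is a subdivision of $\G$. Put $R=\lceil2\log^2n\rceil$ and $\ell=m(2R+1)$.

\begin{lemma}\label{lem:copy}
In every induced subgraph $\Gamma'$ of $\Gamma$ with more than $4r\ell$ vertices, a copy with at most $\ell$ vertices and at most $\ell$ edges can be found in polynomial time.
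\end{lemma}

\begin{proof}
Let $\eta=1/(2\log n)$, so that $(1+\eta)^R\ge2^{\eta R}\ge n$. We maintain disjoint nonempty vertex sets, called pieces, with no edges between different pieces. There can never be more than $r$ pieces. Initially all of $\Gamma'$ is one piece.

While some piece $C$ has more than $\ell$ vertices, we try to build a copy inside it. Place the at most $2m$ vertices of $\G$ at distinct vertices of $C$. Then route the edges of $\G$ in turn, along paths of length at most $2R$ whose interior vertices are unused. At most $\ell$ vertices and $\ell$ edges are used. If every edge is routed, we are done.

Suppose that the attempt fails when joining $u$ to $v$. Let $Z$ be the set of used vertices other than $u$ and $v$. In the subgraph induced on $C\setminus Z$, the balls of radius $R$ around $u$ and $v$ are disjoint. One of them, say the one around $u$, has at most $|C|/2$ vertices. Let $B_j$ be the ball of radius $j$ around $u$ in this subgraph. By the choice of $R$, some $j<R$ satisfies $|B_{j+1}|\le(1+\eta)|B_j|$. Discard $Z$ and the layer $B_{j+1}\setminus B_j$. Replace $C$ by the two pieces $B_j$ and $C\setminus(Z\cup B_{j+1})$, which contain $u$ and $v$ respectively.

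Charge the discarded layer to the vertices of $B_j$, at most $\eta$ to each. A vertex is charged only when the size of its piece is at least halved, and so at most $\log n$ times. The layers therefore contain at most $|\Gamma'|/2$ vertices in total. There are fewer than $r$ splits, so the sets $Z$ contain at most $r\ell$ vertices in total. If every attempt fails, the final pieces also contain at most $r\ell$ vertices. Then $|\Gamma'|\le|\Gamma'|/2+2r\ell$, contrary to the hypothesis.
\end{proof}

Apply this procedure repeatedly, deleting the vertices of each copy found, until it fails. Since $\ell\le7m\log^2n$, the bound \eqref{eq:size} shows that the number of vertex-disjoint copies obtained is at least
\[
\frac{|V|-4r\ell}{\ell}\ \ge\ \frac{n}{56\,m\log^2n}-4r\ \ge\ 71\,r\log n-4r\ >\ t .
\]
Say that $\sigma$ is \emph{clean} on a copy if it agrees with $\sigma_0$ on the vertex set of that copy. By \eqref{eq:F2},
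\begin{equation}\label{eq:clean}
\text{every }\sigma\in F_2\text{ is clean on at least one of these copies.}
\end{equation}

{\bf [Step 4 -- Reducing Maximum Cut to GW]:}
In each copy $S$, mark one edge on each of the $m$ paths. Put $\chi_{ab}=-1$ on marked edges and $\chi_{ab}=1$ on the other edges of $S$. For signs $s$ on the vertices of $S$ let
\[
\Phi_S(s):=\sum_{ab\in S}\chi_{ab}s_as_b ,
\]
where the sum is over the edges of $S$. Along a path with ends $u,v$, the product of the terms is $-s_us_v$. With the best interior signs, the path contributes its length if $s_u\ne s_v$, and its length minus two otherwise. So every maximizer of $\Phi_S$ restricts to a maximum cut of $\G$.

Let $\gamma_{ab}$ be an integer nearest to $2nM/g_{ab}(\sigma_0)$, so that $|\gamma_{ab}g_{ab}(\sigma_0)-2nM|\le M$. Define the forms
\[
f_S:=\sum_{ab\in S}\chi_{ab}\gamma_{ab}\,g_{ab}.
\]
Each copy has at most $\ell\le n$ edges. Hence, if $\sigma$ is clean on $S$ with signs $s$, then
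\begin{equation}\label{eq:round}
|f_S(\sigma)-2nM\,\Phi_S(s)|\le nM .
\end{equation}

The algorithm reads a maximizer $\sigma^*$ of $\sum_Sf_S$ over $F_2$. For each copy $S$ it looks for signs $s$ with $g_{ab}(\sigma^*)=s_as_bg_{ab}(\sigma_0)$ on all edges of $S$, by propagating along a spanning forest. When such signs exist it records the corresponding cut of $\G$. It returns the largest recorded cut.

To see that this is a maximum cut, use \eqref{eq:clean} to choose a copy $S$ on which $\sigma^*$ is clean, with signs $s$. The algorithm recovers $s$ up to one sign for each component of $S$, which does not affect the size of the cut. Flipping slots of $S$ stays in $F_2$, leaves $f_{S'}$ unchanged for $S'\ne S$, and realizes every sign vector on $S$. The values of $\Phi_S$ all have the same parity. If $s$ did not maximize $\Phi_S$, then by \eqref{eq:round} some set of flips would increase the objective by at least $4nM-2nM>0$. This contradicts the choice of $\sigma^*$.

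Lemma \ref{lem:iso} was used three times, so the total failure probability is at most $73/n+0.03<0.1$. In the Euclidean case every list has at most five forms: the form of Step 1, the random form on $U$, the objective $\sum_S f_S$, a random form for reading, and one $g_{ab}$. All have coefficients polynomial in $n$ and $M$.

\medskip
{\bf [Step 5 -- A face that maps onto the cut polytope]:}
Fix an outcome of the random choices for which \eqref{eq:F2} and \eqref{eq:clean} hold. For each copy $S$, the vector
\[
z_S(\sigma):=\big(g_{ab}(\sigma)/g_{ab}(\sigma_0)\big)_{ab\in S}
\]
is a linear function of $P^\sigma$. It is a vertex of $\cut(S)$ whenever $\sigma$ is clean on $S$.

Start with $F=F_2$ and call all copies unused. Suppose that some unused copy $S$ and some $\sigma\in F$ satisfy $z_S(\sigma)\notin\cut(S)$. Choose a linear functional $\varphi$ with $\varphi(z_S(\sigma))>\max_{\cut(S)}\varphi$. Replace $F$ by the set of maximizers of $\varphi\circ z_S$ over $F$, and call $S$ used. No member of the new $F$ is clean on $S$. The new $F$ is nonempty, spans a face of $\orb(P)$, and is still closed under flips within the unused copies. Repeat for as long as possible.

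Now take any $\sigma$ in the final $F$. By \eqref{eq:clean} it is clean on some copy $S$, which must be unused. Its flips within $S$ give every vertex of $\cut(S)$, while $z_S(F)\subseteq\cut(S)$ because the process has stopped. So the face spanned by $F$ maps onto $\cut(S)$. Setting all unmarked coordinates equal to $1$ defines a face of $\cut(S)$ whose projection to the marked coordinates is $\cut(\G)$. Its preimage in the face spanned by $F$ is again a face of $\orb(P)$.

Combining the five steps with Theorem \ref{thm:qap} gives the following statement about a single template.

\begin{theorem}\label{thm:main}
Let $P$ be a template of order $n$ with largest entry $M$, and let $\G$ be a graph with $m\le n/(4000\,\nu(P)\log^3n)$ edges and no isolated vertices.
\begin{enumerate}
\item[\textup{(a)}] Some face of $\orb(P)$ maps linearly onto $\cut(\G)$.
\item[\textup{(b)}] A randomized polynomial-time algorithm, given $P$, $\G$ and an oracle for $\gw_p(P,\cdot)$ on Euclidean inputs, finds a maximum cut of $\G$ with probability at least $0.9$.
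\item[\textup{(c)}] Suppose that $P$ consists of squared distances in $\R^d$ and that $m\le n/(4000\,d\log^3n)$. Then the queries in \textup{(b)} can be chosen with entries at most $(nM)^{O(1)}$, and answers with relative error $(nM)^{-O(1)}$ suffice.
\end{enumerate}
\end{theorem}

The consequences for template sequences follow by choosing $n$.

\begin{theorem}\label{thm:hard}
Let $(P_n)$ be a template sequence and let $\epsilon>0$. Consider the problem of computing $\gw_p(P_n,Q)$ for a Euclidean input $Q$ of order $n$.
\begin{enumerate}
\item[\textup{(i)}] If $\nu(P_n)\le n^{1-\epsilon}$ for large $n$, the problem is NP-hard under randomized Turing reductions. In particular this holds for squared distances of arbitrary point clouds in dimension at most $n^{1-\epsilon}$.
\item[\textup{(ii)}] For such point clouds, if the entries of $P_n$ are bounded by a polynomial in $n$, there is no fully polynomial approximation scheme unless $\mathrm{NP}=\mathrm{RP}$.
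\item[\textup{(iii)}] If $\nu(P_n)=o(n/\log^4n)$, there is no polynomial-time algorithm unless randomized ETH fails.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\G$ have $m$ edges, with $m$ large. For (i) and (ii), compute a template of order between $N$ and $2N$, where $N=m^{\lceil2/\epsilon\rceil}$. Then \eqref{eq:size} holds, and parts (b) and (c) of Theorem \ref{thm:main} apply.

For (iii), fix a rational $\delta>0$ and take $N=2^{\lceil\delta m\rceil}$. The hypothesis gives $n/(\nu(P_n)\log^3n)=\omega(\log n)$, so \eqref{eq:size} again holds for large $m$. A polynomial-time GW algorithm would then find a maximum cut in randomized time $2^{O(\delta m)}$, where the constant in the exponent does not depend on $\delta$. Since $\delta$ is arbitrary, randomized ETH would fail.
\end{proof}

Part (a) of Theorem \ref{thm:main}, with the lower bounds quoted in Section \ref{sec:related}, gives a statement that needs no complexity assumption.

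\begin{corollary}\label{cor:lift}
Let $P$ be a template and let $\binom h2\le n/(4000\,\nu(P)\log^3n)$. Every linear lift of $\orb(P)$ has size $2^{\Omega(h)}$, and every semidefinite lift has size $2^{\Omega(h^{2/13})}$. For $\nu(P)\le n^{1-\epsilon}$ both bounds are $2^{n^{\Omega(\epsilon)}}$.
\end{corollary}

This applies to convex relaxations of \eqref{eq:gw} for $p=2$, such as the semidefinite relaxation of \cite{CNKS}. These bound $n^2\gw_2(P,Q)$ from below by
\[
\|P\|_F^2+\|Q\|_F^2-2\sup_{Z\in\mathcal R}\langle Q,Z\rangle,
\]
where $\mathcal R\supseteq\orb(P)$ is a convex set of symmetric matrices with zero diagonal that does not depend on $Q$. Suppose that the bound is exact on all Euclidean inputs. The inputs of Theorem \ref{thm:qap} then show that every $Z\in\mathcal R$ with $\langle J,Z\rangle=\langle J,P\rangle$ satisfies $\langle W,Z\rangle\le\Theta_P(W)$ for all integer $W$. This slice of $\mathcal R$ is therefore $\orb(P)$, and Corollary \ref{cor:lift} bounds the size of every lift of $\mathcal R$. The set $\mathcal R$ may depend on $P$ in any way.

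\subsection{Relation to prior work}

The reductions in \cite{BGP,Soh} construct both spaces. In Theorem \ref{thm:hard} one space is given and cannot be modified. Theorem \ref{thm:qap} is close in spirit to the penalty argument of \cite[Theorem 2.1]{Soh}, and the reduction in \cite{Soh} also uses inputs near the regular simplex.

Hardness of the QAP is classical for particular prescribed matrices, such as those of the travelling salesman, bisection and linear arrangement problems; see \cite{GJS} for the last two. Work on solvable cases usually restricts both matrices, as in \cite{CDW}. The closest results we know that treat arbitrary prescribed structures concern unweighted patterns. Papadimitriou and Yannakakis \cite{PY} relate the complexity of finding a shortest spanning tree of a prescribed shape to the growth of a parameter of the shape. Jansen and Marx \cite{JM} classify subgraph problems for hereditary classes of patterns. In both works the easy cases come from matching, as in Proposition \ref{prop:easy}(b). We are not aware of an earlier hardness result or lift bound that covers every point cloud of a given dimension.

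Several of our tools are standard. Counting optimal partitions by a hyperplane arrangement is familiar from shaped partition problems \cite{HOR}. The general case of Step 1 adapts individualization and refinement from graph isomorphism testing \cite{Babai} to faces of a polytope. Lemma \ref{lem:agree} is an Occam's razor argument \cite{BEHW}. Lemma \ref{lem:copy} uses the ball growing method of \cite{PRS}; see \cite{Montgomery} for sharper results on small subdivisions of a fixed graph. The behavior of cut polytopes under minors, used at the end of Step 5, is exploited in \cite{AT}. Our contribution is the construction of a face on which all competing pairings nearly agree, for a template about which nothing is known beyond $\nu(P)$.

Our result is not a complete classification. It omits $p=1$ and $p=\infty$, and the reduction is randomized. A small value of $\nu$ is sufficient for hardness but not necessary: the cycle template of \cite{Soh} has $\nu\ge\lfloor n/4\rfloor$, as one sees by pairing the vertices of a stable set. We do not know whether, for $p=q=2$, every sequence of point clouds in dimension at most $(1/2-\epsilon)n$ is hard. That would make the cross-polytope asymptotically the easy template of lowest dimension.

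\section{AI Disclosure}

The results and the text of this note were produced by Claude, a large language model.

\end{document}
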